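# The Cost of the Gaussian Copula in Density Deconvolution: Convergence Rates for the Dependence of Long-Term Intakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula deconvolution models describe latent long-term dietary intakes by nonparametric marginals joined by a parametric copula. We show that the rate at which the dependence parameter can be learned depends on the copula family, and that the customary Gaussian copula is a slow case. We consider two bounded intakes whose densities are $\beta$-Hölder and bounded below on an interval. They are observed through conditionally independent, possibly zero-inflated recalls with a known measurement model. For ordinary smooth errors of order $\gamma\ge1$, in a sense that we specify, the minimax rate for the Gaussian copula correlation is $n^{-1/2}+n^{-4(\beta+1)/(4\beta+4\gamma+1)}$. It is parametric exactly when $\gamma\le\beta+7/4$. For normal errors, the minimax risk is at least a fixed power of $1/\log n$. The cause is a heat equation that the Gaussian copula satisfies. For Clayton and Frank copulas away from independence, the rate $n^{-1/2+\eta}$ is attainable for every $\eta>0$, whatever the value of $\gamma$ and without smoothness of the densities. Under additive normal errors, every power of $1/\log n$ is attainable. The same holds locally for the $t$ copula with fixed degrees of freedom, at all but countably many correlations.

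**Some Key Words:** Copula, Density deconvolution, Measurement error, Minimax rate, Nutritional epidemiology.

**Short/Running Title:** Learning a Copula through Measurement Error

## 1 Introduction

**Problem Statement:** Sarkar, Pati, Mallick and Carroll (2021) estimate the joint distribution of long-term intakes from 24-hour recalls by joining flexible marginals with a Gaussian copula. They single out the copula as the one parametric ingredient of their model, and they question whether another family would be of use. We ask how accurately this ingredient can be learned through the measurement error, and whether the family matters.

**The Gaussian Copula and Its Prominent Feature:** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Direct differentiation shows that the Gaussian copula $\mathbb C_\rho(u,v)$ satisfies the heat equation

$$\rho\,\partial_\rho\mathbb C_\rho=-\phi\{\Phi^{-1}(u)\}^2\,\partial_u^2\mathbb C_\rho. \tag{1}$$

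In words, adding normal noise to one normal score gives a Gaussian copula with a smaller correlation. A fine ripple in a marginal distribution can act like such noise when the measurement error hides the ripple itself. The marginals can then imitate a change in $\rho$.

**Existing Results and Their Limitations:** Without measurement error, ranks remove the marginals and give root-$n$ estimators (Genest, Ghoudi and Rivest, 1995; Klaassen and Wellner, 1997; Segers, van den Akker and Werker, 2014). The ranks of latent intakes are not observed. Kitagawa, Nybom and Stuhler (2018) correct rank correlations for measurement error, but through a small error variance approximation. Deconvolution theory gives optimal rates for densities (Fan, 1991; Scricciolo, 2026), for the noise level (Butucea and Matias, 2005), and for quadratic functionals (Butucea, 2007; Neubert, Comte and Johannes, 2024). We know of no minimax result for the parameter of a latent copula with unknown marginals and a fixed error distribution.

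Several of our tools are borrowed. The exponent in Theorem 1 is that of quadratic functionals in Butucea (2007). Second order bias correction and random sign priors are standard for such functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Differential equations are known to obstruct estimation and identification in mixture models (Ho and Nguyen, 2016; Le, Bariletto, Rinaldo and Ho, 2026). Mackey, Syrgkanis and Zadik (2018) found a Gaussian obstruction to higher order orthogonality in partially linear regression.

**Outline of Our Results:** We work with two bounded intakes, known and conditionally independent measurement models, and marginal densities that are $\beta$-Hölder and bounded below on an interval. The table shows the resulting rates, with $\eta>0$ and $A>0$ arbitrary.

| Copula | Ordinary smooth errors of order $\gamma$ | Additive normal errors |
|---|---|---|
| Gaussian | exactly $n^{-1/2}+n^{-4(\beta+1)/(4\beta+4\gamma+1)}$ | no faster than $(\log n)^{-3\beta-8}$ |
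| Clayton, Frank, $t$ | $O(n^{-1/2+\eta})$ | $O\{(\log n)^{-A}\}$ |

The last row allows $\beta=0$. For Clayton and Frank copulas it is uniform on compact parameter sets that exclude independence. For the $t$ copula with fixed degrees of freedom it is local, and excludes countably many correlations. It follows from a general theorem for families that satisfy no analogue of (1).

**Outline of the Article:** Section 2 sets up the models. Section 3 states the rates, and Section 4 draws consequences for dietary studies. Section 5 is a discussion. Proofs are in the Appendix.

## 2 Deconvolution Models

### 2.1 Latent Variable Framework

The intakes $X_1,X_2$ lie in $(0,B]$, with $B\ge2$, and have joint distribution function $\mathbb C_\theta\{F_1(x_1),F_2(x_2)\}$. The record $Y_\ell$ collects a subject's recalls of component $\ell$, including the indicators of consumption. Given the intakes, $Y_1$ and $Y_2$ are independent with known densities $k_\ell(y\mid X_\ell)$. We observe $n$ independent subjects.

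We write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r(\mathbb R)$, so that $\|\cdot\|_0$ is the $L^2$ norm. Functions in $C^s$ have $\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder of order $s+1-\lceil s\rceil$. The letters $C$ and $c$ denote positive constants that may change.

### 2.2 Modeling the Marginals

Let $I=[5/4,7/4]$, in units that are arbitrary. For $\beta\ge0$, let $\mathcal F_\beta$ consist of the continuous distribution functions on $(0,B]$ such that

$$\|F\|_{C^{\beta+1}(I)}\le L,\qquad 1/L\le F\le1-1/L\ \text{ on }I,\qquad F'\ge1/L\ \text{ a.e. on }I.$$

Nothing more is required outside $I$, so the J-shaped densities of episodic components are allowed. The class $\mathcal F_0$ requires no smoothness of the density.

Put $T_0(x)=\log\{(x-1)/(2-x)\}$ on $(1,2)$. We take $L$ large enough that $F_0=\Phi\circ T_0$ satisfies the three inequalities strictly.

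### 2.3 Modeling the Recalls

**Assumptions 1.** Let $\gamma\ge1$.

**(A1)** For $\ell=1,2$ and each smooth $\psi$ supported in $I$, there is a statistic $\psi^\sharp(Y_\ell)$, linear in $\psi$, such that for all $x\in(0,B]$,

$$E\{\psi^\sharp(Y_\ell)\mid X_\ell=x\}=\int_x^\infty\psi,\qquad E\{\psi^\sharp(Y_\ell)^2\mid X_\ell=x\}\le C\|\psi\|_{\gamma-1}^2 .$$

**(A2)** With $k_*(y)=\inf_{1\le x\le2}k_1(y\mid x)$, every smooth $\psi$ supported in $[1,2]$ satisfies

$$\int\Big\{\int k_1(y\mid x)\psi'(x)\,dx\Big\}^2\frac{dy}{k_*(y)}\le C\|\psi\|_{1-\gamma}^2 .$$

**(A3)** The $L^1$-valued map $x\mapsto k_1(\cdot\mid x)$ extends holomorphically to a complex neighborhood of $[1,2]$.

Conditions (A1) and (A2) say that the recalls lose at most, and at least, $\gamma$ derivatives. Together they are what we mean by ordinary smooth errors of order $\gamma$. Condition (A3) describes the alternative regime of normal errors.

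**Lemma 1.** *Let a record consist of $m\ge1$ conditionally independent recalls. Suppose each reports consumption with probability $P(x)$, where $0<P<1$ or $P\equiv1$.*

*(a) Let the reported amount, or its logarithm, be $t(x)+U$, where $P$ and $t$ are smooth on $(0,\infty)$ and $t'>0$. Let $U$ have a positive continuous density with $|\hat f_U(\xi)|\asymp(1+|\xi|)^{-\gamma}$ and $\gamma>1$. Suppose that $f_U$ is smooth outside a compact set, with $|f_U^{(j)}|\le C_jf_U$ there for every $j$. Then (A1) and (A2) hold.*

*(b) Let the reported amount be $t(x)+\sigma(x)U$, where $U$ is a finite normal mixture. Let $P$, $t$ and $\sigma>0$ be real analytic near $[1,2]$. Then (A3) holds.*

Part (a) covers Laplace errors, with $\gamma=2$, and symmetric gamma errors of every order $\gamma>1$. The choices $t(x)=x/P(x)$ and $t(x)=\log\{x/P(x)\}$, when $t'>0$, give zero-inflated recalls with additive and multiplicative errors. Part (b) covers the recall model of Sarkar et al. (2021) when their splines are evaluated away from the knots.

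### 2.4 Modeling the Copula

Let $\theta$ range over a compact interval $\Theta$. We assume that $\mathbb C_\theta(u,v)$ is real analytic on $\Theta\times(0,1)^2$ and that distinct parameters give distinct copulas. The analogues of (1) are the equations

$$\partial_\theta\mathbb C_\theta=\sum_{j=1}^Ja_j(u)\,\partial_u^j\mathbb C_\theta+\sum_{j=1}^Jb_j(v)\,\partial_v^j\mathbb C_\theta. \tag{2}$$

We call $\theta_0$ *free* if (2) fails near $\theta_0$ in the following sense. For every $J\ge1$, every open rectangle in $(0,1)^2$ contains a finite grid $(u_k,v_l)$ with weights $c_{kl}(\theta)$, continuous near $\theta_0$, such that

$$\sum_lc_{kl}\,\partial_u^j\mathbb C_\theta=0\ \text{ for all }k,\qquad\sum_kc_{kl}\,\partial_v^j\mathbb C_\theta=0\ \text{ for all }l,\qquad\sum_{k,l}c_{kl}\,\partial_\theta\mathbb C_\theta\ne0. \tag{3}$$

Here $1\le j\le J$, the parameter $\theta$ is any point near $\theta_0$, and the derivatives are evaluated at $(u_k,v_l)$.

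**Lemma 2.** *Every $\theta>0$ is free in the Clayton family, and every $\theta\ne0$ is free in the Frank family. For each fixed $\nu>0$, all but countably many correlations are free in the $t_\nu$ family.*

## 3 Convergence Rates

Fix $0<\bar r<1$. For the Gaussian copula, define

$$R_n(r)=\inf_{\hat\rho}\ \sup_{|\rho|\le r,\ F_1,F_2\in\mathcal F_\beta}E|\hat\rho-\rho|,\qquad r_n=n^{-4(\beta+1)/(4\beta+4\gamma+1)}.$$

**Theorem 1.** *Under (A1), there is an estimator with $E|\hat\rho-\rho|\le C(n^{-1/2}+|\rho|\,r_n)$ for all $|\rho|\le\bar r$ and $F_1,F_2\in\mathcal F_\beta$. Under (A2), $R_n(r)\ge c(n^{-1/2}+r\,r_n)$ for all large $n$ and $n^{-1/2}\le r\le\bar r$.*

Under both conditions, uniform root-$n$ estimation is therefore possible exactly when $\gamma\le\beta+7/4$. For Laplace errors the threshold is $\beta=1/4$, and the rate at $\beta=0$ is $n^{-4/9}$.

**Theorem 2.** *Under (A3), $R_n(\bar r)\ge c(\log n)^{-3\beta-8}$ for all large $n$.*

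The proofs show that both lower bounds, with $r$ fixed, also hold in any fixed neighborhood of any $\rho_0\neq0$.

**Theorem 3.** *Let $\theta_0$ be free in a family as in Section 2.4.*

*(a) Under (A1), there is an estimator such that $E|\hat\theta-\theta|\le C_\eta n^{-1/2+\eta}$ for every $\eta>0$.*

*(b) If $Y_\ell=X_\ell+U_\ell$ with $U_\ell$ normal, then for every $A>0$ there is an estimator with $E|\hat\theta-\theta|\le C_A(\log n)^{-A}$.*

*The bounds are uniform over $F_1,F_2\in\mathcal F_0$ and over $\theta$ in a neighborhood of $\theta_0$, which may depend on $\eta$ or $A$. If every point of $\Theta$ is free, they are uniform over $\Theta$.*

As $\gamma$ grows, the exponent in Theorem 1 tends to zero, while that in Theorem 3(a) does not change.

## 4 Applications in Nutritional Epidemiology

The lower bounds apply to every estimator, including posterior summaries. They remain valid in larger models, such as those with unknown or correlated errors. In particular, once the marginals in the model of Sarkar et al. (2021) are allowed to fill a Hölder class, its correlations cannot be estimated uniformly at any polynomial rate.

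The upper bounds tolerate errors that are correlated within a day. It suffices to read the two components from different days, as the statistic in Lemma 1(a) uses only one recall.

Energy adjustment is also affected. Take three components with a Gaussian copula and conditionally independent records, and let the first be energy. Suppose that $R_{23}=R_{12}R_{13}\ne0$, so the two foods are independent given energy.

Apply the constructions of Appendices B.2 and C, taking $Z$ to be the standardized regression of the first normal score on the other two. They multiply $R_{12}$ and $R_{13}$ by a factor $\lambda>1$, which leaves $Z$ unchanged and creates the partial covariance $(1-\lambda^2)R_{12}R_{13}$. Hence no test can have both error probabilities uniformly below $1/4$ against partial correlations of size $c\,r_n$ under (A2), or of size $c(\log n)^{-3\beta-8}$ under (A3). In contrast, Theorem 1 shows that under (A1) unadjusted independence can be tested at the parametric rate.

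## 5 Discussion

**Summary:** Under measurement error, the choice of copula family can change the order of the attainable accuracy. The equation (1) allows the marginals to imitate a change in the Gaussian correlation. Families that are free of such equations admit nearly parametric rates under all ordinary smooth errors.

**Limitations:** Our upper bounds require a known measurement model. The results are asymptotic, and the constants in Theorem 3 may be very large. They compare correctly specified models, and so give no reason to fit a $t$ copula to data from a Gaussian one.

**Methodological extensions:** We have not determined the exact power of $\log n$ in Theorem 2. Nor do we know whether $\eta$ can be removed from Theorem 3(a), or whether the exceptional correlations in Lemma 2 are really exceptional.

## Appendix

Throughout, $s=\beta+1$, $a=\gamma-1$, and $W$ is an independent standard normal variable. Fix an open interval $I_0$ and a smooth function $\chi$ supported in $I$ with $\chi=1$ on $I_0$. Let $e_1,e_2,\dots$ be the trigonometric basis of $L^2[1,2]$.

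### Appendix A: Supplementary Results

**Proof of Lemma 1.** (a) Given $\psi$, use a fixed cutoff to define a smooth compactly supported $\varphi$ with $\varphi\{t(x)\}=P(x)^{-1}\int_0^x\psi$ on $(0,B]$. Then $\|\varphi\|_\gamma\le C\|\psi\|_{\gamma-1}$. Fourier inversion gives $g$ with $Eg(\tau+U)=\varphi(\tau)$ and $\|g\|_0\le C\|\varphi\|_\gamma$.

Let $\psi^\sharp$ equal $\int\psi-g\{t(X)+U\}$ if the first recall reports consumption, and $\int\psi$ otherwise. Since $f_U$ is bounded, (A1) follows.

For (A2), fix a pattern with $r$ consumption days. After a change of variable, the inner integral is $\int g(\tau)\prod_{j\le r}f_U(y_j-\tau)\,d\tau$, where now $g$ is supported in $t([1,2])$ and $\|g\|_{-\gamma}\le C\|\psi\|_{1-\gamma}$. The case $r=0$ is immediate.

For $r\ge1$, restrict $y$ to the unit cube with integer corner $(i_1,\dots,i_r)$. The $j$th factor can be multiplied by a fixed smooth cutoff translated to $i_j$ without changing the integral. Its Fourier transform is then at most $Cf_U(i_j)(1+|\xi|)^{-\gamma}$. Since $\gamma>1$, this order of decay is preserved by convolution.

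Fix the differences $y_j-y_1$ and apply Plancherel's theorem in $y_1$. The squared inner integral has integral at most $C\|g\|_{-\gamma}^2\prod_jf_U(i_j)^2$ over the cube. On the cube, $k_*\ge c\prod_jf_U(i_j)$. Summing over cubes proves (A2), because $\sum_if_U(i)<\infty$.

(b) A normal density is a holomorphic $L^1$-valued function of its mean and scale near their real values. ∎

**Proof of Lemma 2.** *Clayton and Frank copulas.* Write $t=g_1(u)+g_2(v)$.

- For Clayton, take $g_1(u)=g_2(u)=u^{-\theta}-1/2$, so that $\mathbb C_\theta=t^{-1/\theta}$. Put $D=\mathbb C_\theta$.
- For Frank, take $g_1(u)=1/(e^{-\theta u}-1)$ and $g_2(v)=(e^{-\theta v}-1)/(e^{-\theta}-1)$, so that $\mathbb C_\theta=-\theta^{-1}(\log|t|-\log|g_1|)$. Put $D=1$.

In both cases $t\neq0$ and $g_1,g_2$ are strictly monotone. For $1\le j\le J$ and fixed $u$, the function $t^JD^{-1}\partial_u^j\mathbb C_\theta$ is a polynomial in $g_2$ of degree at most $J$. The symmetric statement holds for $\partial_v^j$. Moreover, $t^JD^{-1}\partial_\theta\mathbb C_\theta$ equals $\theta^{-2}t^J\log|t|$ plus terms of these two kinds.

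Take any grid of size $(J+2)\times(J+2)$. Let $p_k$ and $q_l$ be the weights of the divided differences of order $J+1$ at the nodes $g_1(u_k)$ and $g_2(v_l)$. Put $c_{kl}=p_kq_l\,t^J/D$, evaluated at $(u_k,v_l)$. These weights are continuous in $\theta$, and the first two sums in (3) vanish. The third is a positive multiple of an average of the $(2J+2)$th derivative of $t^J\log|t|$. That derivative is a nonzero multiple of $t^{-J-2}$, so the sum is not zero.

*The $t$ copula.* On a finite grid, (2) is a linear system in the values of $a_j$ and $b_j$. Its matrix is analytic in $\rho$, and so has locally constant rank outside a countable set. Exclude these sets for all $J$ and all rational grids. Also exclude $\rho=\cos\alpha$ with $\alpha/\pi$ rational.

Fix a remaining $\rho$, an order $J$ and a rectangle. If the system is unsolvable on some rational grid in the rectangle, its least squares residual supplies continuous weights satisfying (3). Otherwise every finite subsystem is solvable. By linear algebra, (2) is then solvable simultaneously at all rational points of the rectangle. We show that this is impossible.

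Let $x$ and $y$ be the $t_\nu$ quantiles of $u$ and $v$, divided by $\sqrt\nu$. Then $\partial_x\partial_y\mathbb C_\rho$ is a multiple, depending only on $\rho$ and $\nu$, of

$$K=(1-\rho^2+x^2-2\rho xy+y^2)^{-\mu},\qquad\mu=1+\nu/2.$$

For fixed $x$ and $\rho\neq0$, the rational function $y\mapsto\partial_x^jK/K$ has poles of order exactly $j$. These functions are therefore linearly independent, and so are the functions $\partial_u^j\mathbb C_\rho(u,\cdot)$ for $j\ge1$.

Solving (2) at $J$ suitable fixed values of $v$ shows that the $a_j$ agree locally with analytic functions. The same holds for the $b_j$. By continuity, (2) holds on a smaller rectangle with analytic coefficients. Applying $\partial_x\partial_y$ gives

$$\partial_\rho K=\sum_{j=0}^J\tilde a_j(x)\,\partial_x^jK+\sum_{j=0}^J\tilde b_j(y)\,\partial_y^jK .$$

Dividing by $K$ and solving in the same way shows that $\tilde a_j$ and $\tilde b_j$ are rational. The identity thus holds wherever they are finite.

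Let $p$ be the largest of the numbers $\deg\tilde a_j-j$ and $\deg\tilde b_j-j$, with degrees taken at infinity. Replace $(x,y)$ by $(Rx,Ry)$ and compare leading powers as $R\to\infty$. With $K_0=(x^2-2\rho xy+y^2)^{-\mu}$, we find that $p\ge0$ and

$$x^pQ_1(x\partial_x)K_0+y^pQ_2(y\partial_y)K_0=1_{\{p=0\}}\,\partial_\rho K_0,$$

for polynomials $Q_1,Q_2$ that are not both zero.

For $0<x<y$ we have $K_0=\sum_iG_i(\rho)x^iy^{-2\mu-i}$, where $G_i=C_i^{(\mu)}$ is the Gegenbauer polynomial. Comparing coefficients,

$$Q_1(i)G_i+Q_2(-2\mu-i-p)G_{i+p}=1_{\{p=0\}}\,G_i'\qquad(i\ge0). \tag{A.1}$$

Put $\vartheta_i=(i+\mu)\alpha-\mu\pi/2$. Darboux's formula (Szegő, 1975, Theorem 8.21.8) and the identity $G_i'=2\mu C_{i-1}^{(\mu+1)}$ give

$$G_i=c_1i^{\mu-1}\{\cos\vartheta_i+o(1)\},\qquad G_i'=c_2i^{\mu}\{\sin\vartheta_i+o(1)\},\qquad c_1c_2\ne0 .$$

Every tail of the sequence $\vartheta_i$ is dense modulo $2\pi$. Divide (A.1) by its highest power of $i$ and pass to limits. If $p>0$, we obtain a nontrivial linear relation between $\cos\vartheta$ and $\cos(\vartheta+p\alpha)$, which is impossible since $\sin p\alpha\ne0$. If $p=0$, we obtain one between $\cos\vartheta$ and $\sin\vartheta$, which is also impossible. ∎

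The next lemma supplies the ripple.

**Lemma 3.** *For each $J\geq 1$ there is $h\in C_c^\infty(0,1)$ such that $\int_0^1h^j=EW^j$ for $1\le j\le J$, and $\int_0^1g\{h(t)\}t^i\,dt=0$ for every continuous odd $g$ and $0\le i<J$.*

**Proof.** The vectors $(\int h^j)_{j\le J}$, for $h\in C_c^\infty(0,1)$, form a convex set, because rescaled functions can be placed side by side. Its closure contains $(y,\dots,y^J)$ for every real $y$. The normal moment vector is interior to this closure. Otherwise a separating hyperplane would give a nonzero polynomial $p\ge0$ with $Ep(W)\le0$. A convex set in $\mathbb R^J$ contains the interior of its closure, so some $h_0$ has the normal moments.

Place $2^J$ compressed copies of $h_0$ side by side, with signs $\epsilon_k$ given by $\prod_{j<J}(1-z^{2^j})=\sum_k\epsilon_kz^k$. This is Prouhet's construction, and $\sum_k\epsilon_kp(k)=0$ for every polynomial $p$ of degree less than $J$. The second property follows. In particular the odd moments vanish, while the even moments are unchanged. ∎

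### Appendix B: Proof of Theorem 1

Put $M=\lceil n^{2/(4s+4a+1)}\rceil$, so that $M^{-2s}\asymp r_n$ and $n\asymp M^{2s+2a+1/2}$.

#### B.1 Upper Bound

*Step 1: An estimating equation.* Let $w$ be a smooth probability density supported in $I_0$. By Plackett's (1954) identity, $H_t(u,v)=\partial_t\mathbb C_t(u,v)$ is the standard bivariate normal density with correlation $t$, evaluated at $\{\Phi^{-1}(u),\Phi^{-1}(v)\}$. By (A1),

$$\operatorname{cov}\{w^\sharp(Y_1),w^\sharp(Y_2)\}=\int_0^\rho\Lambda_t(F)\,dt,\qquad\Lambda_t(F)=\iint w(x)w(y)H_t\{F_1(x),F_2(y)\}\,dx\,dy .$$

There is a known $c_0>0$ with $\Lambda_t(F)\ge c_0$ for $|t|\le\bar r$.

Let $\hat S$ be the sample covariance, whose mean absolute error is $O(n^{-1/2})$. Given estimates $\hat\Lambda_t$, let $\tilde\rho$ minimize $|\hat S-\int_0^r\max(\hat\Lambda_t,c_0)\,dt|$ over $|r|\le\bar r$. Then

$$c_0|\tilde\rho-\rho|\le2\Big|\hat S-\int_0^\rho\Lambda_t\,dt\Big|+2\Big|\int_0^\rho|\hat\Lambda_t-\Lambda_t|\,dt\Big|. \tag{B.1}$$

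*Step 2: Series estimates.* Let $\Pi$ project onto $e_1,\dots,e_M$. We apply this notation coordinatewise to pairs of functions. Call $g$ *regular* if it is supported in $I$ and its $C^s$ norm is bounded by a constant. Jackson's inequality gives $\|g-\Pi g\|_0\le CM^{-s}$ for regular $g$, and likewise at every other truncation level.

Split the sample into three equal parts. In any part, the means of $(\chi e_k)^\sharp(Y_\ell)$ give an estimate $\Pi(\chi F)+\zeta$, where $E\zeta=0$. By (A1),

$$E\langle\zeta,g\rangle^2\le Cn^{-1}\sum_{k\le M}k^{2a}|\langle g,e_k\rangle|^2 . \tag{B.2}$$

Suppose $g$ is a regular function plus a term of $L^2$ norm $O(M^{-s})$. Summing over dyadic blocks bounds the right side of (B.2) by

$$Cn^{-1}(1+M^{2a-2s+1/2})\le C(n^{-1}+r_n^2). \tag{B.3}$$

*Step 3: A pilot.* On the first part, use truncation level $n^{1/(2s+2a+1)}$ in place of $M$. Choose $\tilde F_\ell$ in a countable dense subset of $\mathcal F_\beta$ so that $\chi\tilde F_\ell$ is within $1/n$ of the smallest $L^2$ distance to this estimate. Then $D=\chi(F-\tilde F)$ is regular and $E\|D\|_0^2\le Cn^{-2s/(2s+2a+1)}\le Cr_n^{3/4}$.

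As $D$ is Lipschitz, $\sup|D|^3\le C\|D\|_0^2$, and so $\int|D|^3\le C\|D\|_0^{8/3}$. Taylor expansion gives, uniformly in $t$,

$$\Lambda_t(F)=\Lambda_t(\tilde F)+\langle b,D\rangle+\langle D,\mathcal BD\rangle+O(\|D\|_0^{8/3}).$$

Here $b_1(x)=w(x)\int w(y)\,\partial_uH_t\,dy$, and $b_2$ is defined symmetrically. The operator $\mathcal B$ has off-diagonal kernel $\frac12w(x)w(y)\partial_u\partial_vH_t$. Its diagonal blocks multiply by $\frac12w(x)\int w(y)\partial_u^2H_t\,dy$ and its counterpart. All derivatives are evaluated at the pilot. Thus $\mathcal B$ is bounded and self-adjoint, and $b$ and $\mathcal BD$ are regular.

*Step 4: Correction.* Condition on the pilot. The other two parts give independent estimates $\hat D^{(i)}=\Pi D+\zeta^{(i)}$. Put

$$\hat\Lambda_t=\Lambda_t(\tilde F)+\langle b,\hat D^{(1)}\rangle+\langle\hat D^{(1)},\mathcal B\hat D^{(2)}\rangle .$$

With $R=D-\Pi D$, the bias relative to the quadratic expansion is $-\langle b+2\mathcal BD,R\rangle+\langle R,\mathcal BR\rangle$. This is $O(M^{-2s})$, because $R$ is orthogonal to the range of $\Pi$ and $b+2\mathcal BD$ is regular.

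The stochastic terms $\langle b+\mathcal B\Pi D,\zeta^{(1)}\rangle$ and $\langle\mathcal B\Pi D,\zeta^{(2)}\rangle$ satisfy (B.3). Two applications of (B.2) give

$$E\langle\zeta^{(1)},\mathcal B\zeta^{(2)}\rangle^2\le Cn^{-2}M^{4a+1}\le Cr_n^2 .$$

Now (B.1) and Markov's inequality give

$$\Pr\{|\tilde\rho-\rho|>x(n^{-1/2}+|\rho|r_n)\}\le Cx^{-3/4}\qquad(x\ge1).$$

The median of three such estimates, computed from disjoint thirds of the data, has the integrable tail bound $Cx^{-3/2}$. This proves the upper bound.

#### B.2 Lower Bound

The term $n^{-1/2}$ is the usual two-point bound, which holds even when the marginals are known and the intakes are observed. We prove the other term.

*Step 1: The hypotheses.* Fix $F_2=F_0$ and reveal $Z=\Phi^{-1}\{F_2(X_2)\}$. It then suffices to compare the laws of $(Y_1,Z)$. Let $\rho_0=r/2$, let $\lambda>1$ be close to one, and put

$$G_z(t)=\Phi\{(t-\lambda\rho_0z)/(1-\lambda^2\rho_0^2)^{1/2}\}.$$

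If $F_1=\Phi\circ T$ and $\rho=\lambda\rho_0$, then $X_1$ given $Z=z$ has distribution function $G_z\circ T$. The integrated form of (1) is

$$E\,G_z\{\lambda t+(\lambda^2-1)^{1/2}W\}=\Phi\{(t-\rho_0z)/(1-\rho_0^2)^{1/2}\}. \tag{B.4}$$

The null law $P_0$ has $F_1=F_0$ and $\rho=\rho_0$. For the alternatives, take $h$ from Lemma 3 with $J\ge a+2$, extended periodically. Put $\delta=c_1M^{-s}$ and $\lambda^2=1+\delta^2$. Divide $[1,2]$ into $M$ equal cells, and for $\omega\in\{-1,1\}^M$ define

$$T_\omega(x)=\lambda T_0(x)+\delta\,\omega_kh(Mx)\quad\text{on cell }k .$$

For small $c_1$, the function $T_\omega$ is increasing and $\Phi\circ T_\omega\in\mathcal F_\beta$. Let $P_\omega$ have $F_1=\Phi\circ T_\omega$ and $\rho=\lambda\rho_0$. The separation is $(\lambda-1)\rho_0\asymp r\,r_n$.

*Step 2: Decomposition.* Put $A_z(x,y)=G_z\{\lambda T_0(x)+\delta y\}$. Let $O_z$ and $V_z$ be the odd and even parts in $y$ of $A_z(x,y)-A_z(x,0)$.

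We have $|T_0^{(i)}|\le C_ie^{i|T_0|}$, while the derivatives of $G_z$ have Gaussian tails. Hence $O_z$ and $V_z$ extend by zero to smooth functions of $x\in\mathbb R$. With $\kappa(z)=Ce^{C|z|}$, they satisfy

$$|\partial_x^iO_z|\le\delta\kappa(z),\qquad|\partial_x^iV_z|\le\delta^2\kappa(z)\qquad(i\le J,\ |y|\le\sup|h|).$$

By (B.4), the conditional distribution functions under $P_\omega$ and $P_0$ differ by $\sum_k\omega_k\psi_{k,z}+\bar\psi_z$. Here $\psi_{k,z}(x)$ is $O_z\{x,h(Mx)\}$ on cell $k$ and zero elsewhere, and

$$\bar\psi_z(x)=\Big[V_z\{x,h(Mx)\}-\int_0^1V_z\{x,h(t)\}\,dt\Big]+\Big[\int_0^1A_z\{x,h(t)\}\,dt-EA_z(x,W)\Big].$$

*Step 3: Sobolev bounds.* Splitting frequencies at $M$ shows that every $\psi$ satisfies

$$\|\psi\|_{-a}\le CM^{-a}(\|\psi\|_0+M^J\|\psi\|_{-J}). \tag{B.5}$$

For a test function $\varphi$, expand $x\mapsto O_z(x,y)\varphi(x)$ to degree $J-1$ on cell $k$. The coefficients are odd in $y$. By Lemma 3, the polynomial part integrates to zero after the substitution $y=h(Mx)$. The remainder gives

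$$\Big|\int\psi_{k,z}\varphi\Big|\le C\delta\kappa(z)M^{-J-1/2}\|\varphi\|_{H^J(\text{cell }k)}.$$

Also $\|\psi_{k,z}\|_0\le\delta\kappa(z)M^{-1/2}$. The cells are disjoint, so the Cauchy–Schwarz inequality and (B.5) give

$$\Big\|\sum_kv_k\psi_{k,z}\Big\|_{-a}\le C\delta\kappa(z)M^{-a-1/2}|v|\qquad(v\in\mathbb R^M). \tag{B.6}$$

The first bracket in $\bar\psi_z$ has mean zero in the periodic variable $Mx$. Expand it in a Fourier series in that variable, and integrate each term against $\varphi$ by parts $J$ times. Its $H^{-J}$ norm is at most $C\delta^2\kappa(z)M^{-J}$, and its $L^2$ norm is at most $C\delta^2\kappa(z)$.

The second bracket is $O(\delta^{J+1})$, by Taylor's theorem and the matching moments. Since $\delta\le1/M$, we obtain

$$\|\bar\psi_z\|_{-a}\le C\delta^2\kappa(z)M^{-a}. \tag{B.7}$$

*Step 4: Testing.* Let $\bar P$ be the average of the $P_\omega$. The densities of both $P_0$ and $\bar P$ are at least $\phi(z)k_*(y)$. By (A2) and (B.7),

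$$n\chi^2(\bar P,P_0)\le Cn\delta^4M^{-2a}\le CM^{1/2-2s}\to0 .$$

The density of $P_\omega$ is $\bar p+\sum_k\omega_kq_k$, where $q_k(y,z)=\phi(z)\int k_1(y\mid x)\psi_{k,z}'(x)\,dx$. By (A2) and (B.6), the matrix $\Gamma_{kl}=\int q_kq_l/\bar p$ has operator norm at most $C\delta^2M^{-2a-1}$. For independent uniform sign vectors $\omega$ and $\omega'$,

$$1+\chi^2(E_\omega P_\omega^n,\bar P^n)=E(1+\omega^{\rm T}\Gamma\omega')^n\le E\,e^{n\omega^{\rm T}\Gamma\omega'}\le e^{n^2M\|\Gamma\|^2/2}\le e^{Cc_1^4}.$$

For small $c_1$ and large $n$, the total variation distance between $P_0^n$ and $E_\omega P_\omega^n$ is thus below $1/2$. Le Cam's inequality completes the proof. ∎

### Appendix C: Proof of Theorem 2

We keep $Z$, $G_z$ and $\rho_0=\bar r/2$ from Appendix B.2. Now put

$$M=\lceil C_1\log n\rceil,\qquad\delta=c_1M^{-s},\qquad k=\lceil s\rceil,\qquad\tau^2=M^{-4-k}/4,\qquad\lambda^{-2}=1-\delta^2\tau^2 .$$

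*Step 1: Two ripples.* Let $\vartheta$ be uniform on $[0,2\pi]$, and let $\mathsf T_j$ be the Chebyshev polynomials. Put $a_j=E\,\mathsf T_j(\cos\vartheta+\tau W)$ for $1\le j\le M$. Markov's inequality for polynomials gives $|\mathsf T_j^{(i)}|\le j^{2i}$ on $[-1,1]$. Taylor expansion then yields $|a_j|\le e^{\tau^2j^4/2}-1\le\tau^2M^4$.

Define $\zeta(t)=t+2\sum_{j\le M}a_j\sin(jt)/j$. The derivatives of $\zeta(t)-t$ of orders $1,\dots,k$ are at most $1/2$ in absolute value. So $\xi=\cos\circ\,\zeta^{-1}$ is smooth and periodic, with $C^k$ norm bounded uniformly in $M$. Furthermore,

$$E\,\mathsf T_j\{\xi(\vartheta)\}=\frac1{2\pi}\int_0^{2\pi}\cos(jt)\,\zeta'(t)\,dt=a_j .$$

Hence $\xi(\vartheta)$ and $\cos\vartheta+\tau W$ have the same first $M$ moments.

*Step 2: The hypotheses.* Writing $v=T_0(x)$, we compare

$$\rho=\rho_0,\ \ F_1=\Phi\{v+\delta\cos(Mv)\}\qquad\text{with}\qquad\rho=\lambda\rho_0,\ \ F_1=\Phi[\lambda\{v+\delta\xi(Mv)\}].$$

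Both marginals lie in $\mathcal F_\beta$ when $c_1$ is small. By (B.4), the conditional distribution functions of $T_0(X_1)$ given $Z=z$ differ by $\Delta_z(v,Mv)$, where

$$\Delta_z(v,t)=G_z[\lambda\{v+\delta\xi(t)\}]-E\,G_z[\lambda\{v+\delta\cos t+\delta\tau W\}].$$

*Step 3: Testing.* For $|g|\le1$, put $q_z(v)=\int g(y,z)\,k_1\{y\mid T_0^{-1}(v)\}\,dy$. Integration by parts shows that the two conditional expectations of $g(Y_1,z)$ differ by $-\int q_z'(v)\Delta_z(v,Mv)\,dv$.

By (A3), $q_z'$ is holomorphic on a fixed strip $|\operatorname{Im}v|\le b$, and is bounded there by $Ce^{-|\operatorname{Re}v|}$. The function $\Delta_z$ is holomorphic in $v$ and bounded on that strip. These bounds are uniform in $g$, $z$ and $t$.

Expand $\Delta_z$ in a Fourier series in $t$. Shifting the contour bounds the contribution of the $j$th term, $j\neq0$, by $Ce^{-b|j|M}$. For the constant term, use the matching moments together with the bounds $|G_z^{(j)}|\le C^j\sqrt{j!}$ and $E(1+|W|)^j\le C^j\sqrt{j!}$. Taylor's theorem bounds that term by $(C\delta)^{M+1}$.

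For large $C_1$, the total variation distance for one subject is therefore $O(n^{-2})$, and that for the sample tends to zero. The correlations differ by a quantity of order $\delta^2\tau^2\asymp M^{-2s-4-k}\ge M^{-3\beta-8}$. Le Cam's inequality completes the proof. ∎

### Appendix D: Proof of Theorem 3

For $\pi=(\theta,F_1,F_2)$, consider the integrals

$$\int\psi_\ell F_\ell\quad(\ell=1,2),\qquad\iint\psi_1(x)\psi_2(y)\,\mathbb C_\theta\{F_1(x),F_2(y)\}\,dx\,dy .$$

The test functions $\psi_\ell$ are smooth and supported in $I_0$, with derivatives up to order $N$ bounded by one. Let $d_N(\pi,\pi^*)$ be the supremum of the absolute differences between these integrals at $\pi$ and at $\pi^*$.

**Lemma 4.** *Let $\theta_0$ be free, $N\ge1$ and $0<\eta<1$. There are a neighborhood of $\theta_0$ and a constant $C$ such that*

$$|\theta-\theta^*|\le C\,d_N(\pi,\pi^*)^{1-\eta}$$

*whenever $\theta$ lies in that neighborhood, $\theta^*\in\Theta$, and all four marginals lie in $\mathcal F_0$.*

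**Proof.** Otherwise there are sequences, whose index we suppress, with $\theta\to\theta_0$, $d_N(\pi,\pi^*)<\epsilon$ and $|\theta-\theta^*|/\epsilon^{1-\eta}\to\infty$. In particular $\epsilon\to0$.

Pass to a subsequence along which $\theta^*$ converges and the marginals converge uniformly on $I$. The two limits have the same marginals $\bar F_1,\bar F_2$ on $I_0$, and their copulas agree on the open rectangle $\bar F_1(I_0)\times\bar F_2(I_0)$. By analyticity, $\theta^*\to\theta_0$.

Put $\delta=\epsilon^{\eta/(2N+2)}$ and fix $J\ge(2N+2)/\eta$. Choose a grid satisfying (3) in that rectangle. Testing against a bump of width $\delta$ shows that, on compact subsets of $I_0$,

$$|F_\ell-F_\ell^*|\le C(\delta+\epsilon\delta^{-N-1})\le C\delta . \tag{D.1}$$

Fix a node $u_k$ and put $\tau(x)=\{F_1^*(x)-u_k\}/\delta$. For $i=0,\dots,J$, the interval on which $2i\le\tau\le2i+1$ has length at least $\delta/L$. It therefore supports a smooth probability density $\chi_i$ whose first $N$ derivatives are $O(\delta^{-N-1})$.

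The matrix $(\int\chi_i\tau^j)_{0\le i,j\le J}$ has bounded entries. Its determinant is an average of Vandermonde determinants, each at least one. So there is a combination $\alpha_k$ of the $\chi_i$, with bounded coefficients, such that

$$\int\alpha_k\,(F_1^*-u_k)^j=1_{\{j=0\}}\qquad(0\le j\le J).$$

In the same way, but using the *unstarred* second marginal, construct $\tilde\alpha_l$ with $\int\tilde\alpha_l\,(F_2-v_l)^j=1_{\{j=0\}}$.

This crossed choice removes all mixed derivatives from the Taylor expansions at $(u_k,v_l)$:

$$\iint\alpha_k\tilde\alpha_l\,\mathbb C_\theta(F_1,F_2)=\mathbb C_\theta+\sum_{j=1}^Ja_{kj}\,\partial_u^j\mathbb C_\theta+O(\delta^{J+1}),$$

$$\iint\alpha_k\tilde\alpha_l\,\mathbb C_{\theta^*}(F_1^*,F_2^*)=\mathbb C_{\theta^*}+\sum_{j=1}^Jb_{lj}\,\partial_v^j\mathbb C_{\theta^*}+O(\delta^{J+1}).$$

Here $a_{kj}=\int\alpha_k(F_1-u_k)^j/j!$ and $b_{lj}=\int\tilde\alpha_l(F_2^*-v_l)^j/j!$. Both are $O(\delta)$ by (D.1). The left sides differ by $O(\epsilon\delta^{-2N-2})=O(\epsilon^{1-\eta})$, and $\delta^{J+1}\le\epsilon$.

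Subtract the two expansions, multiply by $c_{kl}(\theta)$, and sum. By (3), the terms in $a_{kj}$ cancel. The terms in $b_{lj}$ would cancel if $\theta^*$ were replaced by $\theta$, so they contribute $O(\delta|\theta-\theta^*|)$. Thus

$$\sum_{k,l}c_{kl}(\theta)(\mathbb C_\theta-\mathbb C_{\theta^*})(u_k,v_l)=O(\epsilon^{1-\eta})+O(\delta|\theta-\theta^*|).$$

By the last condition in (3), the left side is eventually at least $c|\theta-\theta^*|$ in absolute value. Hence $|\theta-\theta^*|=O(\epsilon^{1-\eta})$, a contradiction. ∎

Now suppose that all the integrals defining $d_N$ are estimated with maximal error $\Delta$. From a countable $d_N$-dense set of parameters, choose $\hat\pi$ whose integrals fit the estimates within $1/n$ of the best uniform fit. Then $d_N(\hat\pi,\pi)\le2\Delta+1/n$. Lemma 4 and Jensen's inequality give

$$E|\hat\theta-\theta|\le C(E\Delta+1/n)^{1-\eta}. \tag{D.2}$$

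(a) Fix $N>a+1$. Each test function is $\sum_k\langle\psi,e_k\rangle\chi e_k$, with coefficients $O(k^{-N})$. By (A1), the sample means of $(\chi e_k)^\sharp(Y_\ell)$ and $(\chi e_k)^\sharp(Y_1)(\chi e_l)^\sharp(Y_2)$ are unbiased for the corresponding integrals. Their standard deviations are $O(k^an^{-1/2})$ and $O\{(kl)^an^{-1/2}\}$. Summing the series gives $E\Delta\le Cn^{-1/2}$, and (D.2) applies for every $\eta$.

(b) The integrals equal $E\varphi_\ell(X_\ell)$ and $E\{\varphi_1(X_1)\varphi_2(X_2)\}$. Here $\varphi_\ell(x)$ is $\int_x^\infty\psi_\ell$ times a fixed smooth cutoff that equals one on $[0,B]$, so $|\hat\varphi_\ell(t)|\le C(1+|t|)^{-N-1}$.

Estimate them by Fourier inversion over frequencies $|t_\ell|\le T$, dividing the empirical characteristic function by that of the errors. If $\sigma^2$ is the larger error variance, then

$$E\Delta\le C\big(T^{-N}+T^2e^{\sigma^2T^2}n^{-1/2}\big).$$

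The choice $\sigma^2T^2=(\log n)/4$ gives $E\Delta\le C(\log n)^{-N/2}$. Take $\eta=1/2$ and $N\ge4A$ in (D.2).

The estimators do not depend on $\theta_0$. The last assertion of the theorem therefore follows by compactness. ∎

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23, 11–29.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics*, 35, 1907–1930.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 309–340.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1257–1272.

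Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, 82, 543–552.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2726–2755.

Kitagawa, T., Nybom, M. and Stuhler, J. (2018). Measurement error and rank correlations. cemmap working paper CWP28/18.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli*, 3, 55–77.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

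Neubert, B., Comte, F. and Johannes, J. (2024). Quadratic functional estimation from observations with multiplicative measurement error. arXiv:2408.06862.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2021). Bayesian copula density deconvolution for zero-inflated data in nutritional epidemiology. *Journal of the American Statistical Association*, 116, 1075–1087. arXiv:1912.05084.

Scricciolo, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics*, 42, 1911–1940.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
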